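# Exact Poisson limit for strongly coupled conductance-based networks with instantaneous synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortical neurons fire almost as Poisson processes, and their membrane voltage fluctuates widely. Becker *et al.* showed that the voltage variance of a conductance-based neuron with asynchronous inputs vanishes with the synaptic weights. They inferred that infinite conductance-based networks should also lose Poisson-like firing, and they asked for a limit theory that includes synchrony. We analyze recurrent networks of leaky integrate-and-fire neurons with a hard threshold, frozen random weights, and instantaneous synapses. We assume that the weights vanish and the total conductance diverges polynomially in the network size, which includes the $1/\sqrt K$ scaling. We also assume the classical balance inequalities, narrow Gaussian initial voltages, and that inhibitory neurons fire first within a cascade. On any finite time interval, we prove that the spike trains converge to independent Poisson processes whose rates solve linear balance equations. This holds for a typical fixed network, even when the dynamics contains no noise. Under steady drive the voltage variance tends to zero, so Poisson firing does not require subthreshold variability. Under synchronous drive the spike trains converge to exchangeable Cox processes with explicit nonzero correlations. Compound Poisson drives then yield an explicit voltage variance of order one, whereas drives that never pause yield none.

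## I. Introduction

Neurons in cortex respond differently to each repetition of a stimulus. Their spike trains resemble Poisson processes [2], and their subthreshold voltage varies by several millivolts [3]. The standard explanation is the balanced state, in which strong excitation and inhibition cancel and the remaining fluctuations drive irregular, asynchronous firing [4,5]. That theory was developed for synapses that inject currents.

Real synapses open conductances, which shorten the membrane time constant and damp fluctuations. Becker, Li, Priebe, Seidemann, and Taillefumier [1] quantified this effect exactly for a single neuron without a spiking mechanism. They found that vanishing weights leave no voltage variance unless the inputs are synchronous. Their analysis raises two questions about networks. First, can an infinite conductance-based network fire in a Poisson-like manner at all? They suggested that it cannot without further constraints. Second, can propagation of chaos be extended to describe an irregular state with nonzero correlations? They singled this out as the main theoretical challenge arising from their work.

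Existing results do not settle these questions. Sanzeni, Histed, and Brunel [6] argued, in a diffusion approximation that assumes Poisson inputs, that small fluctuations can sustain irregular firing. They advocated weights of order $1/\log K$, where $K$ is the number of inputs. The exact analysis of [1] has been extended to feedforward pools [7]. For recurrent networks with correlated drive, Zhu, Ocker, and Rosenbaum [8] observed correlations and voltage variances of order one in simulations, and showed that the effective-time-constant approximation fails there. Rigorous results on strong coupling treat stochastic synaptic transmission [9] or mean-field diffusions [10]. The Poisson hypothesis has been proved for intensity-based neurons whose spikes are rerouted at random among replicas [11]. Conditional propagation of chaos is known for such neurons when centered weights are redrawn at each spike [12]. In all these theorems, noise is built into the dynamics.

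Here we give the neurons of [1] a threshold and a reset, connect them through frozen random weights, and determine the infinite-size limit. Our main result is that the network converts its cumulative drive $Z$ into independent Poisson spike trains with mean measures proportional to $dZ$. The drive may be perfectly regular, in which case the dynamics is deterministic. To our knowledge, this is the first derivation of Poisson firing from a deterministic recurrent threshold network with frozen weights. The drive may also be a random process with jumps, in which case the limit is an irregular synchronous state.

The proof uses the effect that suppresses the variance. A large conductance makes each voltage depend only on the latest spikes, which come from a vanishing fraction of the network. We show that the groups of neurons active at different times overlap very little. Frozen weights then act as if they were freshly drawn.

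Our results have several restrictions. Synapses are instantaneous, and inhibitory neurons fire first within a cascade; this rule can be dispensed with for purely inhibitory networks. The weights vanish polynomially and the conductance diverges polynomially. Mean weights satisfy the balance inequalities, initial voltages are narrowly distributed, and the time horizon is finite. Finally, the synchrony that we describe is inherited from the drive. We do not obtain its spontaneous emergence.

**Table I. Main notations.**

| Symbol | Meaning |
|---|---|
| $N$, $K$, $p=K/N$ | network size, mean in-degree, connection probability |
| $\mathrm e,\mathrm i,0$ | excitatory, inhibitory, and afferent labels |
| $w$, $\Omega_{ab}$ | weight scale, mean relative weight from $b$ to $a$ |
| $V_{\mathrm e},V_{\mathrm i},V_{\mathrm T},V_{\mathrm R}$ | reversal potentials, threshold, reset |
| $Z$ | limiting cumulative drive |
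| $r_a$ | spikes per neuron per unit of drive |
| $\mathcal N_j(t)$ | number of spikes of neuron $j$ up to time $t$ |

## II. Stochastic modeling and analysis

### A. Recurrent conductance-based networks

The network has two populations $a\in\{\mathrm e,\mathrm i\}$ of sizes $N_a$, with $N_a/N\to f_a>0$. We fix $V_{\mathrm i}<0<V_{\mathrm T}<V_{\mathrm e}$ and $V_{\mathrm R}\in(V_{\mathrm i},V_{\mathrm T})$, and set $V_0=V_{\mathrm e}$. Between synaptic pulses, each voltage obeys $\tau\dot V=-V$. A pulse of type $b\in\{\mathrm e,\mathrm i,0\}$ and weight $W$ acts by the Marcus rule of [1]:

$$V\mapsto V+(1-e^{-W})(V_b-V).\tag{1}$$

The weight from neuron $k$ in population $b$ to neuron $j$ in population $a$ is $wA_{jk}J_{jk}$. Here $A_{jk}$ is Bernoulli with mean $p=K/N$. The variable $J_{jk}\in[0,1]$ has mean $\Omega_{ab}$ and a bounded density that depends only on $(a,b)$. All these variables are independent and are drawn once.

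While some voltage exceeds $V_{\mathrm T}$, neurons fire one at a time with no time elapsing. The most depolarized suprathreshold inhibitory neuron fires. If there is none, the most depolarized excitatory neuron fires. Equalities are broken by index. The firing neuron is reset to $V_{\mathrm R}$, all others receive its pulse, and the voltages are examined again. Instantaneous synapses require some rule of this kind [14], and related rules have been used to resolve multiple-firing events [15].

We assume that, for some $\gamma>0$,

$$K\le N,\qquad w\le N^{-\gamma},\qquad Kw\ge N^{\gamma}.\tag{2}$$

This covers $w=K^{-\alpha}$ for every $0<\alpha<1$, both for dense networks and for sparse networks in which $K$ is a power of $N$.

A trial starts from the voltages $v_a+\sqrt w\,\xi_j$, clipped to $[V_{\mathrm i},V_{\mathrm e}]$. The values $v_a\in(V_{\mathrm i},V_{\mathrm T})$ are arbitrary, and the *jitters* $\xi_j$ are independent standard Gaussians.

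### B. Afferent drives

Afferent pulses arrive at prescribed times, with $M_N(t)$ of them in $(0,t]$. Simultaneous pulses are delivered in turn, each after the preceding cascade has ended. A pulse reaches a neuron of population $a$ with weight $wJ$. The variables $J\in[0,1]$ are independent across neurons and pulses, and their law depends only on $a$ and $N$. Their mean is $d\,p\,\Omega_{a0}$, where $\Omega_{a0}\in(0,1]$ and the *pulse size* $d$ satisfies $N^{-10}\le d\le1$. These variables may be constant, which gives a noiseless drive common to all neurons.

We fix $T<\infty$ and assume that

$$Z_N(t):=d\,M_N(t)/N\longrightarrow Z(t)<\infty\quad\text{for all }t\le T.\tag{3}$$

Steady drive corresponds to $Z(t)=t$. Jumps of $Z$ are synchronous afferent events.

### C. The Poisson limit

We impose the balance inequalities of van Vreeswijk and Sompolinsky [4]:

$$\frac{\Omega_{\mathrm e0}}{\Omega_{\mathrm i0}}>\frac{\Omega_{\mathrm{ei}}}{\Omega_{\mathrm{ii}}}>\frac{\Omega_{\mathrm{ee}}}{\Omega_{\mathrm{ie}}}.\tag{4}$$

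Under (4), there is a unique solution $(r_{\mathrm e},r_{\mathrm i})$ of

$$(\Omega_{a0}+\Omega_{a\mathrm e}f_{\mathrm e}r_{\mathrm e})(V_{\mathrm e}-V_{\mathrm T})=\Omega_{a\mathrm i}f_{\mathrm i}r_{\mathrm i}(V_{\mathrm T}-V_{\mathrm i}),\qquad a\in\{\mathrm e,\mathrm i\},\tag{5}$$

and it is positive.

**Theorem 1.** *Consider the network of Secs. II A and II B under (2)–(4). As $N\to\infty$, the number of spikes in $[0,T]$ is finite with probability tending to one, and the following hold.*

*(i) Choose distinct neurons $j_1,\dots,j_l$ in populations $a_1,\dots,a_l$, independently of the weights. Conditionally on the recurrent weights, the finite-dimensional laws of $(\mathcal N_{j_k}(t))_{k\le l,\,t\le T}$ converge in probability to those of*

$$\big(\Pi_k(r_{a_k}Z(t))\big)_{k\le l,\,t\le T},\tag{6}$$

*where $\Pi_1,\dots,\Pi_l$ are independent unit-rate Poisson processes.*

*(ii) On a single trial, the empirical finite-dimensional laws of the spike trains of population $a$ converge in probability to those of $\Pi_1(r_aZ(\cdot))$. Moreover, in probability,*

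$$\sup_{t\le T}\Big|\frac1{N_a}\sum_{j\in a}\mathcal N_j(t)-r_aZ_N(t)\Big|\to0 .$$

*(iii) Let $0<t_0\le t\le T$. Suppose that $Z(t')<Z(t_0)$ for all $t'<t_0$, and that no afferent pulse arrives in $(t_0,t]$. Then, for each neuron $j$, in probability,*

$$V_j(t)\to V_{\mathrm T}\,e^{-(t-t_0)/\tau}.$$

The proof occupies Appendices A–F. Appendix A reveals the dynamics through yes-or-no tests that leave the neurons conditionally independent. Appendix B derives (5). Appendices C and D show that the firing probability of a neuron is almost unaffected by its own past spikes, provided that groups of active neurons have overlapped little so far. Appendix E shows that this proviso persists, and Appendix F concludes.

## III. Consequences for neural variability

### A. Poisson firing survives the loss of voltage variability

Take $Z(t)=t$. By Theorem 1, the neurons fire as independent homogeneous Poisson processes with rates $r_a$, while $V_j(t)\to V_{\mathrm T}$ for every $t>0$. Voltages are bounded, so their variance vanishes. This confirms the variance prediction of [1] in a recurrent network. It also shows that the inference from voltage variability to spiking variability fails.

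No noise is needed. With constant afferent weights and periodic pulses, two trials differ only by initial jitters of size $\sqrt w$. Part (i) says that a given neuron of a given network nevertheless has Poisson statistics across trials.

The effect does not originate in the cascade rule either.

**Corollary 2.** *Theorem 1 holds for a purely inhibitory network, without condition (4), with*

$$r_{\mathrm i}=\frac{\Omega_{\mathrm i0}(V_{\mathrm e}-V_{\mathrm T})}{\Omega_{\mathrm{ii}}(V_{\mathrm T}-V_{\mathrm i})}.$$

*Suppose also that the afferent weights are constant and $d\le N^{-5}$. Then, with probability tending to one, no two neurons are above threshold together during $[0,T]$, so every neuron fires as soon as it crosses threshold.*

### B. Synchronous drives yield an irregular synchronous state

In [1], synchronous inputs are modeled by subordinators, that is, nondecreasing Lévy processes. The network preserves this class.

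**Corollary 3.** *Assume (2) and (4). Let $Z$ be a subordinator independent of all weights and jitters, and let $M_N=\lfloor NZ/d\rfloor$. Then the spike trains converge in finite-dimensional law to (6), with the $\Pi_k$ independent of $Z$. If $\mu_1=\mathbb E[Z(1)]>0$ and $\mu_2=\mathbb V[Z(1)]<\infty$, the spike-count correlations of the limit, in any time window, are*

$$\rho_a=\frac{r_a\mu_2}{\mu_1+r_a\mu_2}\ \text{ within population }a,\qquad \rho_{\mathrm{ei}}=\sqrt{\rho_{\mathrm e}\rho_{\mathrm i}}\ \text{ across populations}.\tag{7}$$

This is conditional propagation of chaos with a jump process as common noise. A jump of size $z$ activates each neuron of population $a$ independently with probability $1-e^{-r_az}$. Recurrence therefore neither erases weak synchrony nor turns it into full synchrony. Equation (7) also selects the maximal correlation between excitation and inhibition, which is one of the two cases treated in [1].

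### C. Voltage variability requires pauses in the drive

**Corollary 4.** *In the setting of Corollary 3, let $Z$ be a compound Poisson process with event rate $\nu$. As $N\to\infty$ and then $t\to\infty$, the law of $V_j(t)/V_{\mathrm T}$ converges to $\mathrm{Beta}(\nu\tau,1)$. In particular,*

$$\mathbb E[V]=\frac{\nu\tau\,V_{\mathrm T}}{1+\nu\tau},\qquad \mathbb V[V]=\frac{\nu\tau\,V_{\mathrm T}^2}{(1+\nu\tau)^2(2+\nu\tau)}.\tag{8}$$

*If instead $Z$ has positive drift or infinite Lévy measure, then $\mathbb V[V_j(t)]\to0$ for every $t>0$.*

Equation (8) agrees with the formulas of [1] for infinitely large conductance jumps whose mixed reversal potential is $V_{\mathrm T}$. Here the network sets that potential itself.

For jumps of a single size, the firing rate and the correlation determine $\nu$. A rate of 10 Hz and a correlation of $0.03$ give $\nu\simeq323$ Hz. With $\tau=15$ ms and $V_{\mathrm T}=15$ mV, Eq. (8) then gives $\mathbb V[V]\simeq4.7\ \mathrm{mV}^2$. This lies in the experimental range of $4$–$9\ \mathrm{mV}^2$ quoted in [1].

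Thus, in our model, intermittent drives produce the order-one correlations and variances seen in the simulations of [8]. Correlations alone do not suffice, because a drive that never pauses can have $\rho_a>0$ and still give zero variance.

## IV. Discussion

### A. Relation to earlier analyses

Several ingredients come from earlier work. Linear balance equations and the inequalities (4) are due to [4]. Irregular firing by rare escapes from a narrow voltage distribution is the mechanism described in [6]. Linear tracking of correlated drives was derived for current-based networks in [13]. Irregular activity in deterministic inhibitory networks has been studied through its stability properties [16].

Our proof also borrows general ideas. Averaging over each neuron's incoming weights along fixed trajectories is familiar from spin-glass dynamics [17]. The control of repeated encounters with frozen disorder parallels the control of recollisions in the Lorentz gas [18]. The last step is the martingale approach to Poisson convergence [20]. The main new estimate is Lemma 6. It controls the probability of a rare threshold crossing after conditioning on a neuron's entire spiking past.

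### B. Limitations of the approach

First, we neglect synaptic durations, delays, and refractory periods. The effective membrane time constant vanishes under (2), so fixed synaptic time scales could change the limit. In particular, the model simulated in [8] is not covered. For two populations, other cascade rules may also give other limits.

Second, condition (2) excludes both $w\sim1/K$ and $w\sim1/\log K$. Our errors decay as small powers of $N$, and we do not study stationary laws at fixed $N$.

Third, the limit misses some features of cortex. Rates are identical within a population, and the voltage law in Corollary 4 is positively skewed only when $\nu\tau<1$.

Finally, Theorem 1 shows that these networks do not create synchrony from steady drive on finite time intervals. A theory of spontaneous synchrony must give up at least one of our assumptions.

## Appendix A: Spiking records

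**Conventions.** Throughout, $N$ is large. The constants $c,C>0$ may change from line to line and do not depend on $N$. A quantity is *negligible* if it is at most $\exp(-N^{c})$, uniformly over the records and neurons considered. An event is negligible if its probability is. Negligibility survives sums of polynomially many terms and division by $\exp(-\log^3N)$.

We use two standard inequalities. Bernstein's inequality concerns a sum of independent centered variables bounded by $B$, with total variance $v$. It states that the sum exceeds $y$ in modulus with probability at most $2\exp(-y^2/(2v+2By/3))$. Harris's inequality [19] concerns independent, totally ordered variables. It states that $\mathbb P(E\cap G)\le\mathbb P(E)\mathbb P(G)$ when $E$ is increasing and $G$ is decreasing.

Set $\kappa=\gamma/20$ and

$$\ell=\frac1{pw},\quad L=N^\kappa\ell,\quad m=\lceil\log N\rceil,\quad q=N^\kappa\Big(1+\frac{L^2}N\Big),\quad \bar g=\frac LN\sqrt{\log N},$$

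$$\eta=N^{2\kappa}\sqrt w,\quad \Delta=N^{3\kappa}(w+K^{-1/2}),\quad \varepsilon=N^{-\gamma/4},\quad\delta=N^{-5}.$$

About $\ell$ spikes are needed to move a voltage by order one. Condition (2) gives

$$w^{-1}\le\ell\le N^{1-\gamma},\quad m^3q=o(\ell),\quad \eta\to0,\quad \bar g\le\varepsilon,\quad \Delta/\sqrt w\le2N^{3\kappa-\gamma/2}.\tag{A1}$$

**Tests.** We run two trials in succession, with the same recurrent weights and with independent jitters and afferent weights. The second trial is used only to obtain the conditional statement in Theorem 1(i).

A *test* consists of a population and a level $\theta$. Each neuron of that population answers yes if its voltage exceeds $\theta$. The levels are $V_{\mathrm T},V_{\mathrm T}+\delta,\dots$, up to the first one that is at least $V_{\mathrm e}$. A *sweep* tests population $\mathrm i$ at all levels in decreasing order, and then population $\mathrm e$.

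- If a test receives exactly one yes, that neuron fires and a new sweep begins.
- If it receives several, we declare a *tie* and stop.
- If a sweep ends without a yes, we deliver the next afferent pulse at its prescribed time and begin a new sweep. If no pulse remains, the trial ends.

Until the first tie, this procedure reproduces the dynamics exactly. A *record* is a possible finite initial sequence of tests and answers. It determines the pulses delivered so far and the next test, which we call *pending*. We write $\theta_n$ for the level of test $n$.

**Coordinates.** The randomness attached to a neuron of population $a$ is a vector $\omega$ of independent coordinates. These are its two jitters, its weight for each afferent pulse, and a pair $(A_k,\zeta_k)$ for each neuron $k$, including a dummy pair for itself. Here $\zeta_k$ is standard Gaussian, and $J_k$ is the quantile of order $\Phi(\pm\zeta_k)$ of the weight law, where $\Phi$ is the Gaussian distribution function. We take the sign $+$ for excitatory $k$. For inhibitory $k$, we take the sign $-$ and reverse the order on $A_k$. Each pulse *uses* one coordinate.

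Fix a record and a set $\Sigma$ of its spikes. Let $V^\Sigma_n(\omega)$ be the voltage at test $n$ of a neuron that is reset at the spikes in $\Sigma$ and receives all other pulses of the record. It is nondecreasing in every variable. Write $U=V^\emptyset$.

Let $\Sigma_j$ be the set of spikes of neuron $j$. Each answer of $j$ imposes a *constraint*: $V_n^{\Sigma_j}>\theta_n$ for yes, and $V_n^{\Sigma_j}\le\theta_n$ for no. Let $H_j$ be the intersection of these constraints. By induction on the tests, the record occurs exactly when $\omega_j\in H_j$ for all $j$. Therefore

$$\text{given the record, the }\omega_j\text{ are independent, with laws }\mathbb P(\,\cdot\mid H_j).\tag{A2}$$

In Appendices B–D the record is fixed, and $\mathbb P$ is the unconditioned law of $\omega$.

**Blocks.** Give each spike size $1$ and each afferent pulse size $d$. Cut each trial into consecutive *blocks*, closing a block when its size reaches $L$ or the trial ends. The tests of a sweep belong to the block that is open during that sweep. Blocks are numbered consecutively through both trials. Let $S_s$ be the set of coordinates used in block $s$, together with the jitter if $s$ opens a trial.

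For a given population, define

$$E_s(\alpha)=\{U_n>\theta_n-\alpha\ \text{for some test }n\text{ of that population in block }s\},$$

where the pending test is included. Put

$$E_s=E_s(0),\qquad g_s=\mathbb P(E_s),\qquad h_s=\mathbb P(E_s\setminus E_{s-1}),$$

with $E_s=\emptyset$ for $s\le0$. A record is *good* if it satisfies the following conditions, where $C_0$ is chosen in Appendix E.

- **(G1)** There is no tie, the total size is at most $C_0N$, and no neuron has more than $m$ spikes.
- **(G2)** For all $u\le s$, at most $q$ spikes of block $s$ come from a neuron with an earlier spike in block $u$.
- **(G3)** $\mathbb P(H_j)\ge\exp(-\log^3N)$ for all $j$.
- **(G4)** $g_s\le\bar g$ for all $s$ and both populations.

Each condition passes to initial segments. A good record has at most $CN/L$ blocks. By (G1) and (G2), if $u\neq s$, at most $mq$ pulses of block $s$ use a coordinate in $S_u$.

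## Appendix B: Averaging and balance

Let $R$ be a set of coordinates. To *$R$-average* a voltage, we replace the factor $\beta=1-e^{-W}$ of each pulse that uses $R$ by its mean

$$\bar\beta=(1+O(w))\,\Omega_{ab}\times\text{size}/\ell .$$

Let $X^a$ be the deterministic voltage obtained from $U$ by averaging all pulses and deleting the jitters.

**Lemma 1.** *Assume (G1). Each of the following holds outside a negligible event.*

*(a) A block of size at least $L$ has total weight at least $cN^\kappa$. It therefore contracts voltage differences by a factor at most $\exp(-cN^\kappa)$.*

*(b) $|U-X^a|\le\eta$ throughout the record.*

*(c) Consider a run of pulses within two consecutive blocks of a trial, of which at most $m^3q$ use $R$. Start a voltage from a value that does not depend on $\omega_R$, and apply no reset. It stays within $\Delta$ of its $R$-average during the run.*

*Proof.* Consider a sum of terms $\beta-\bar\beta$, with bounded deterministic coefficients, over pulses of total size $\rho$. Group the terms by coordinate. The groups are independent, bounded by $Cmw$, and have total variance at most $Cmw^2p\rho$. By Bernstein's inequality, outside a negligible event the modulus of the sum is at most

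$$N^{\kappa/2}w(1+\sqrt{p\rho}).\tag{B1}$$

For a block of size at least $L$, this is $o(1)$, while $\sum\bar\beta\ge cN^\kappa$. This proves (a).

For (c), let $V'$ be the averaged voltage and let $D=V-V'$. A pulse that uses $R$ acts by

$$D\mapsto(1-\beta)D+(\beta-\bar\beta)(V_b-V').$$

Other pulses and the leak multiply $D$ by factors in $[0,1]$. Thus $D$ is a sum of the terms $(\beta-\bar\beta)(V_b-V')$, with multipliers in $[0,1]$ that are nondecreasing along the run. By Abel summation, $|D|$ is bounded by the largest modulus of a sum of consecutive terms. Since $V'$ does not depend on $\omega_R$, we may apply (B1) conditionally on the other coordinates. For $\rho\le m^3q$, the bound is at most $\Delta$.

For (b), use the same recursion with $V'=X^a$, starting from the beginning of the previous block or of the trial. The initial difference contributes at most $N^\kappa\sqrt w$, by (a) or by the Gaussian tail of the jitter. The bound (B1) contributes at most $CN^\kappa\sqrt w$. ∎

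**Lemma 2.** *Assume (G1) and (G3). If all of population $a$ answers no at test $n$, then $X^a_n\le\theta_n+2\eta$. If one of its neurons answers yes, then $X^a_n\ge V_{\mathrm T}-\eta$.*

*Proof.* In the first case, choose $j$ in $a$ with no spike in the current or previous block. This is possible because $L=o(N)$. By Lemma 1, $|V^{\Sigma_j}_n-X^a_n|\le2\eta$ outside a negligible event. By (G3), that event cannot contain $H_j$, on which $V_n^{\Sigma_j}\le\theta_n$.

In the second case, let $j$ be the neuron that answers yes. On $H_j$ we have $V^{\Sigma_j}\le U$. Indeed, by induction, $U>V_{\mathrm T}$ before each spike of $j$, so $U>V_{\mathrm T}-Cw>V_{\mathrm R}$ after it. Hence $U_n>V_{\mathrm T}$ on $H_j$, and we conclude in the same way. ∎

Write $x_a=X^a-V_{\mathrm T}$ and $|x|=\max_a|x_a|$. Lemma 2 and the order of the tests give three rules:

- An afferent pulse requires $x_{\mathrm e}\le2\eta$ and $x_{\mathrm i}\le2\eta$.
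- An excitatory spike requires $x_{\mathrm e}\ge-2\eta$ and $x_{\mathrm i}\le2\eta$.
- An inhibitory spike requires $x_{\mathrm i}\ge-2\eta$.

We call size$/\ell$ the *conductance* of a pulse.

**Lemma 3.** *Assume (G1) and (G3). Consider a portion of a trial that starts from $x^0$ and lasts a time $t$. Let $y_b$ be the total conductance of its pulses of type $b$. With constants independent of $C_0$:*

*(a) The pulses delivered while $|x|>C\eta$ have total conductance at most $C(|x^0|+t)$.*

*(b) $V_{\mathrm i}+c\le X^a\le V_{\mathrm e}-c$.*

*(c) $y_a=f_ar_ay_0+O(1+\eta y_0)$ for $a\in\{\mathrm e,\mathrm i\}$.*

*Proof.* A pulse moves $x$ by at most $C$ times its conductance, which is $o(\eta)$. The leak moves $x$ by at most $Ct$ in total.

We use the following observation. Let $\psi$ be a fixed linear function of $x$, and let $\psi_0\ge0$. Suppose that every pulse delivered while $\psi>\psi_0$ lowers $\psi$ by at least $c$ times its conductance, apart from exceptional pulses of total conductance $y_*$. Then the pulses delivered while $\psi>\psi_0+2\eta$ have total conductance at most $C(|x^0|+t+y_*)$. This follows by summing the increments of the nonnegative quantity $(\psi-\psi_0-\eta)_+$.

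The rules and $v_{\mathrm i}<V_{\mathrm T}$ imply that $x_{\mathrm i}\le3\eta$ always. When $x_{\mathrm i}<-2\eta$, only depolarizing pulses occur. Apply the observation to $\psi=-x_{\mathrm i}$. It shows that the pulses delivered while $|x_{\mathrm i}|>4\eta$ have total conductance at most $C(|x^0|+t)$. Declare these pulses exceptional. By (4), we can choose $\chi_\pm$ with

$$\frac{\Omega_{\mathrm{ee}}}{\Omega_{\mathrm{ie}}}<\chi_-<\frac{\Omega_{\mathrm{ei}}}{\Omega_{\mathrm{ii}}}<\chi_+<\frac{\Omega_{\mathrm e0}}{\Omega_{\mathrm i0}}.$$

First take $\psi=x_{\mathrm e}-\chi_-x_{\mathrm i}$ and $\psi_0=(2+4\chi_-)\eta$. A nonexceptional pulse with $\psi>\psi_0$ has $x_{\mathrm e}>2\eta$, so it has type $\mathrm e$ or $\mathrm i$. Up to $o(1)$, its effect on $\psi$ per unit conductance is at most

$$(\Omega_{\mathrm{ee}}-\chi_-\Omega_{\mathrm{ie}})(V_{\mathrm e}-V_{\mathrm T})\quad\text{or}\quad(\chi_-\Omega_{\mathrm{ii}}-\Omega_{\mathrm{ei}})(V_{\mathrm T}-V_{\mathrm i}).$$

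Next take $\psi=\chi_+x_{\mathrm i}-x_{\mathrm e}$ and $\psi_0=(2+4\chi_+)\eta$. A nonexceptional pulse with $\psi>\psi_0$ has $x_{\mathrm e}<-2\eta$, so it has type $0$ or $\mathrm i$. The corresponding bounds are

$$(\chi_+\Omega_{\mathrm i0}-\Omega_{\mathrm e0})(V_{\mathrm e}-V_{\mathrm T})\quad\text{or}\quad(\Omega_{\mathrm{ei}}-\chi_+\Omega_{\mathrm{ii}})(V_{\mathrm T}-V_{\mathrm i}).$$

All four numbers are negative, so the observation proves (a).

For (b), look back to the last moment at which $|x|\le C\eta$, or to the start of the trial. By (a), the conductance delivered since then is bounded. The distance to either reversal potential has therefore shrunk by at most a bounded factor.

For (c), sum the increments of $X^a$. With $y=y_0+y_{\mathrm e}+y_{\mathrm i}$, part (a) gives

$$\sum_b\Omega_{ab}(V_b-V_{\mathrm T})\,y_b=O(1+\eta y),\qquad a\in\{\mathrm e,\mathrm i\}.$$

Inverting the system (5) yields $y_a=f_ar_ay_0+O(1+\eta y)$. Hence $y\le C(1+y_0)$, and (c) follows. ∎

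By (c), we can fix $C_1$ so that every run of pulses of size at least $C_1\ell$ within a trial contains at least $\ell$ spikes.

## Appendix C: Gaussian shifts

**Lemma 4.** *Assume (G1)–(G3). The following hold up to negligible additive errors.*

*(a) $\mathbb P(E_s(\alpha))=(1+O(\varepsilon))g_s$ for $|\alpha|\le5\Delta$.*

*(b) $\mathbb P(U_n\in I)\le N|I|$ for every test $n$ and interval $I$.*

*(c) Let the pending test $n$ concern the population of $j$. Let $R$ be a set of coordinates, jitters included, that are used before the last spike of $j$ in at most $4m$ given blocks. Take $R=\emptyset$ if $j$ has not fired. If $F$ is determined by $\omega_R$, then*

$$\mathbb P\big(F\cap\{\theta_n<V_n^{\Sigma_j}\le\theta_n+\delta\}\big)\le N\delta\,\mathbb P(F).$$

*Proof.* Write $V=U$ and $R=\emptyset$ for (a) and (b), and $V=V^{\Sigma_j}$ for (c).

*Step 1: Preliminary bounds.* By Lemmas 1 and 2, outside a negligible event $U\ge V_{\mathrm R}+c$ just after each spike of $j$. Then $V\le U$. Also $V-V_{\mathrm i}\ge c(U-V_{\mathrm i})$, because this holds at each reset and is preserved by pulses and leak. By Lemma 3(b), $V$ therefore stays at distance at least $c$ from both reversal potentials.

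Consider next a run of size at most $C_1\ell+1$. By Bernstein's inequality, outside a negligible event its total weight is at most $C$, even if every recurrent $J_k$ is replaced by $1$. Such a run, leak included, multiplies voltage differences by at least $c$.

*Step 2: A recent reset.* Suppose that the last spike of $j$ lies in the current trial and has been followed by size less than $C_1\ell$. By Step 1, $V_n\le U_n-c$. We also have $X^a_n\le\theta_n+\delta+2\eta$. This is trivial at the top level, and otherwise follows from Lemma 2 at the previous level. Hence $V_n<\theta_n$ outside a negligible event, and (c) holds. We exclude this case from now on.

*Step 3: A direction that raises the voltage.* Let $n$ lie in block $s$. Define a vector $e$ in the Gaussian variables as follows. It has entry $1$ at $\zeta_k$ whenever the pair $k$ lies in $(S_{s-1}\cup S_s)\setminus R$ and $A_k=1$. It has entry $w^{-1/2}$ at the jitter of the current trial, unless that jitter is in $R$. Its other entries vanish. We claim that, outside a negligible event,

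$$|e|^2\le CN^\kappa/w,\qquad V_n(\omega+\lambda e)\ge V_n(\omega)+c\lambda\quad\text{for all }\lambda\in[0,1].\tag{C1}$$

The first bound follows from Bernstein's inequality. For the second, suppose first that the trial so far has size less than $C_1\ell$. Then it contains no reset and its jitter is not in $R$. The shift raises the initial voltage by at least $c\lambda$, so Step 1 and monotonicity give the claim.

Otherwise, take the shortest run before $n$ of size at least $C_1\ell$. It follows the last reset and contains at least $\ell$ spikes. By (G2), at most $8mq=o(\ell)$ of these use $R$. By Bernstein's inequality, at least $cp\ell=c/w$ of the others have $A_k=1$ and $|\zeta_k|\le1$. The weight density is bounded, so the shift moves each such $J_k$ by at least $c\lambda$ in the depolarizing direction. By Step 1, each such spike adds at least $c\lambda w$ to $V_n$. All other contributions are nonnegative. This proves (C1).

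*Step 4: Conclusion.* Condition on the $A_k$ and the afferent weights, which fixes $e$. Let $\zeta$ be the standard Gaussian component of $\omega$ along $e$. The law of $\omega+\lambda e$ has density $\exp(\lambda|e|\zeta-\lambda^2|e|^2/2)$ with respect to that of $\omega$.

For $\lambda\le C\Delta$ and $|\zeta|\le N^\kappa$, this density is $1+O(\varepsilon)$, by (A1) and (C1). The event $|\zeta|>N^\kappa$ is negligible under both laws. By (C1), a shift with $\lambda=10\Delta/c$ maps $E_s(5\Delta)$ into $E_s(-5\Delta)$, up to a negligible event. Since $E_s(\alpha)$ increases with $\alpha$, this proves (a).

For (b) and (c), we may assume that $|I|<1/N$. Condition on everything except $\zeta$. This fixes $\omega_R$. The values of $\zeta$ for which (C1) holds and $V_n\in I$ lie in an interval of length at most $C|e||I|\le N|I|$. The Gaussian density is bounded by one, which proves both parts. ∎

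## Appendix D: Conditioning on a neuron's own spikes

In this appendix the record is good, and inclusions between events hold up to negligible events.

**Truncation.** For a test in block $s$, restart the voltage from $0$ at the beginning of block $s-1$, unless $s$ is one of the first two blocks of its trial. This changes nothing if a reset intervenes. Otherwise, by Lemma 1(a), the original and truncated voltages are negligibly close to $U_n$. By Lemma 4(b), truncation thus changes each constraint and each $E_s(\alpha)$ by a negligible event.

We use truncated events from now on. A constraint in block $s$ then depends only on coordinates of $S_{s-1}\cup S_s$ that are used before its test. If $j$ has no spike in blocks $s-1$ and $s$, its constraints in a completed block $s$ amount to $E_s^{\,c}$.

Let $E_s^R(\alpha)$ be defined as $E_s(\alpha)$, but with the $R$-averaged voltage. It is increasing and does not depend on $\omega_R$. Suppose that $R$ lies in the union of at most $4m$ sets $S_u$ with $u\notin\{s-1,s\}$. Then at most $8m^2q\le m^3q$ of the relevant pulses use $R$, and Lemma 1(c) gives

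$$E_s(\alpha-\Delta)\subset E^R_s(\alpha)\subset E_s(\alpha+\Delta).\tag{D1}$$

Call a block *near* if it is within distance one of a block containing a spike of $j$. Let $F_j$ be the intersection of the constraints of $j$ in near blocks, up to and including its last yes.

**Lemma 5.** *Let $G$ be any intersection of constraints of $j$.*

*(a) If no yes constraint of $G$ lies in blocks $s-1,s,s+1$, then $\mathbb P(E_s(2\Delta)\mid G)\le2\bar g$. If $u$ is another such block and $|u-s|\ge2$, then $\mathbb P(E_s\cap E_u\mid G)\le2\bar g^2$.*

*(b) Let the last spike of $j$ lie in block $\sigma$. Let $Y$ be the event that $V^{\Sigma_j}$ exceeds the level at some later test of its population in blocks $\sigma,\sigma+1$. Then $\mathbb P(Y\mid G)\le3\bar g$.*

*(c) $\mathbb P(H_j)\ge e^{-C\sqrt{\log N}}\,\mathbb P(F_j)$.*

*Proof.* By (G3), negligible errors remain negligible after conditioning on $G$. Let $R$ be the set of coordinates on which the yes constraints of $G$ depend. It comes from at most $2m$ blocks. Given $\omega_R$, the event $G$ is decreasing. Hence Harris's inequality gives $\mathbb P(E\mid G)\le\mathbb P(E)$ for every increasing event $E$ that does not depend on $\omega_R$.

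For (a), apply this to the middle event in

$$E_s(2\Delta)\subset E_s^R(3\Delta)\subset E_s(4\Delta),$$

and use Lemma 4(a) and (G4). For the intersection, put $R'=R\cup S_{u-1}\cup S_u$ and use $E_s^{R'}(\Delta)\cap E_u^R(\Delta)$. These two increasing events depend on disjoint coordinates, so they are independent.

For (b), the coordinates in $R$ were used before the last spike of $j$. By (G2), at most $4mq$ later pulses in blocks $\sigma,\sigma+1$ use them. Apply Lemma 1(c) from the reset, and also from the initial voltage if block $\sigma+1$ opens a trial. The $R$-averaged version of $Y$, with levels lowered by $\Delta$, is increasing and contains $Y$. Since $V^{\Sigma_j}\le U$, it is contained in $E_\sigma(2\Delta)\cup E_{\sigma+1}(2\Delta)$. This proves (b).

For (c), add the missing constraints to $F_j$ in groups. By (b), those after the last yes in blocks $\sigma,\sigma+1$ multiply the probability by at least $1-3\bar g$. By (a), each block that is not near multiplies it by at least $1-2\bar g$. There are at most $CN/L$ blocks. ∎

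**Lemma 6.** *Let $s$ be the current block, and suppose that $j$ has no spike in blocks $s-4,\dots,s$. Let $H$ be the intersection of its constraints before block $s$. Then*

$$\mathbb P(E_s\mid H)=h_s+O(N^{-\gamma/5}\bar g).$$

*Proof.* *Step 1: Removing the latest constraints.* Let $H'$ be the intersection of the constraints in blocks up to $s-4$, and let $B=E_s\setminus E_{s-1}$. Then

$$H=H'\setminus(E_{s-3}\cup E_{s-2}\cup E_{s-1}).$$

By Lemma 5(a), given $H'$, each of $E_{s-3},\dots,E_s$ has probability $O(\bar g)$, and $E_s\cap(E_{s-3}\cup E_{s-2})$ has probability $O(\bar g^2)$. Hence

$$\mathbb P(E_s\mid H)=\mathbb P(B\mid H')+O(\bar g^2).\tag{D2}$$

*Step 2: Separating present and past.* Write $H'=F\cap Q$. Here $F$ collects the constraints in near blocks, and $Q=\bigcap_uE_u^{\,c}$, where $u$ ranges over the other blocks up to $s-4$. Let $R$ be the union of $S_{u-1}\cup S_u$ over near blocks $u$, and let $S=S_{s-2}\cup S_{s-1}\cup S_s$. Define

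$$B_\pm=E_s^R(\pm\Delta)\setminus E^R_{s-1}(\mp\Delta),\qquad Q_\pm=\bigcap_uE_u^S(\mp\Delta)^c .$$

By (D1), $B_-\subset B\subset B_+$ and $Q_-\subset Q\subset Q_+$. By (D1) and Lemma 4(a), $\mathbb P(B_\pm)=h_s+O(\varepsilon\bar g)$.

The events $B_\pm$ depend only on coordinates in $S\setminus R$. The events $F\cap Q_\pm$ depend on none of these. Therefore, up to negligible errors,

$$\mathbb P(B_-)\,\mathbb P(F\cap Q_-)\le\mathbb P(B\cap H')\le\mathbb P(B_+)\,\mathbb P(F\cap Q_+).\tag{D3}$$

*Step 3: Comparing the two sides.* By (D1), $Q_+\setminus Q_-$ lies in the union of the events

$$D_u=E_u(2\Delta)\setminus E_u(-2\Delta).$$

At most $2m$ blocks $u$ are at distance exactly two from the nearest spike of $j$. For these, Lemma 5(a) gives $\mathbb P(D_u\mid F)\le2\bar g$. For every other $u$, neither $u-1$ nor $u$ is among the blocks that define $R$. Then (D1) gives

$$D_u\subset E_u^R(3\Delta)\setminus E_u^R(-3\Delta)\subset E_u(4\Delta)\setminus E_u(-4\Delta).$$

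The middle event is independent of $F$. By Lemma 4(a), it has probability $O(\varepsilon\bar g)$. Summing over $u$ yields

$$\mathbb P\big(F\cap(Q_+\setminus Q_-)\big)\le C\big(m\bar g+\varepsilon\sqrt{\log N}\big)\,\mathbb P(F).$$

Since $H_j\subset H'\subset F\subset F_j$, Lemma 5(c) bounds the right side by $N^{-\gamma/5}\,\mathbb P(H')$. Thus $\mathbb P(F\cap Q_\pm)=(1+O(N^{-\gamma/5}))\,\mathbb P(H')$. Inserting this in (D3) and using (D2) proves the lemma. ∎

**Hazards.** Let $\pi_j(n)$ be the probability, given the preceding record, that $j$ answers yes at test $n$. It is zero if the test concerns the other population. Let $\Lambda_j=\sum_n\pi_j(n)$, including the pending test.

A yes is impossible at the top level. At any other level, $j$ has just answered no at $\theta_n+\delta$. Lemmas 4(c) and 5(c), with $F=F_j$, therefore give

$$\pi_j(n)\le N^2\delta=N^{-3}.\tag{D4}$$

Cut the tests into runs at the end of each block and after each spike of $j$. Over one run, $1-\prod_n(1-\pi_j(n))$ is the probability that some level of the run is exceeded, given the earlier constraints of $j$. Here we use the record in which the last test of the run is pending. By Lemma 5, this probability is at most $3\bar g$. Hence the hazards of the run sum to at most $4\bar g$, and their sum differs from that probability by $O(\bar g^2)$.

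By Lemma 6, if $j$ has no spike in blocks $s-4,\dots,s$, then

$$\sum_{n\in\text{block }s}\pi_j(n)=h_s+O(N^{-\gamma/5}\bar g).\tag{D5}$$

At most $5m$ blocks fail this condition, and they contain at most $6m$ runs. Thus, uniformly over good records and neurons,

$$\Lambda_j=\sum_sh_s+o(1),\qquad\Lambda_j\le C\sqrt{\log N}.\tag{D6}$$

The sum $\sum_sh_s$ is the same for all neurons of a population.

## Appendix E: Records remain good

**Lemma 7.** *For a suitable $C_0$, with probability tending to one, both trials terminate without a tie and all their records are good.*

*Proof.* The initial record is good. Stop the procedure at the first record that is not good. It then performs at most $N^C$ tests, and (D4)–(D6) apply to all of them.

Select pairs of a test and a neuron, each before the answer is known. Let $\mathcal Y$ count the yes answers among the selected pairs, and let $\Lambda$ be the sum of their hazards. By (A2),

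$$\exp\big(\lambda\mathcal Y-(e^\lambda-1)\Lambda\big)\ \text{ is a supermartingale for each }\lambda\in\mathbb R.\tag{E1}$$

We bound the probability of each cause of stopping.

*Condition (G1).* By Lemma 3(c) and (3), a good record has size at most $CN$, with $C$ independent of $C_0$. Take $C_0=C+1$. One more pulse then cannot violate the size bound.

By (A2), (D4), and (D6), the probability of a tie is at most

$$\mathbb E\sum_n\Big(\sum_j\pi_j(n)\Big)^2\le N^{-2}\,\mathbb E\sum_j\Lambda_j=o(1).$$

By (E1) with $\lambda=2$, a given neuron exceeds $m$ spikes with probability at most $e^{-2m+C\sqrt{\log N}}=o(1/N)$.

*Condition (G2).* Fix $u\le s$. At each test of block $s$, select the neurons that have already fired in block $u$. There are at most $L+1$ of them, and each has at most $m+1$ runs in block $s$. Hence $\Lambda\le CLm\bar g=o(q)$. By (E1) with $\lambda=1$, the event $\mathcal Y>q$ is negligible. Sum over $u$ and $s$.

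*Condition (G3).* Fix $j$ and condition on the coordinates of all other neurons. The record is then determined by its length and by the tests at which $j$ answers yes. With at most $m+1$ such tests, there are at most $N^{Cm}$ candidates. Each occurs with conditional probability $\mathbb P(H_j)$. So (G3) fails for $j$ with probability at most $N^{Cm}\exp(-\log^3N)=o(1/N)$.

*Condition (G4).* Suppose that (G1)–(G3) hold but $g_s>\bar g$ for population $a$. Including the pending test $n$ enlarges $E_s$ by a subset of $\{\theta_n<U_n\le\theta_n+\delta\}$. By Lemma 4(b), this raises $g_s$ by $o(\bar g)$. The preceding record, which is good, therefore has $g_s\ge\bar g/2$. Now

$$E_s\subset(E_s\setminus E_{s-1})\cup(E_{s-1}\setminus E_{s-2})\cup(E_s\cap E_{s-2}).$$

Lemma 5(a), with no constraints, thus gives $h_s+h_{s-1}\ge\bar g/3$.

At least $N_a-6(L+1)$ neurons of population $a$ have no spike in blocks $s-5,\dots,s$. By (D5), each has accumulated hazard at least $\bar g/4$ in blocks $s-1$ and $s$. Select all neurons at all tests of these two blocks. Then $\Lambda\ge cL\sqrt{\log N}$, whereas $\mathcal Y\le2L+2$. By (E1) with $\lambda=-1$, this event is negligible. Sum over $s$. ∎

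## Appendix F: Proofs of the main results

*Proof of Theorem 1.* Lemma 7 shows that the number of spikes is finite with probability tending to one. On that event, apply Lemma 3(c) with $y_0=NZ_N(t)/\ell$. In each trial, uniformly in $t\le T$,

$$\sum_{j\in a}\mathcal N_j(t)=f_ar_aNZ_N(t)+O(\ell+\eta N).\tag{F1}$$

This proves the last assertion of (ii).

In the stopped procedure, the number of yes answers of population $a$ minus $\sum_{j\in a}\Lambda_j$ is a martingale. By (A2) and (D6), its variance is at most $CN\sqrt{\log N}$. By Doob's inequality, it is uniformly $o(N)$ in probability. By (D6), the $\Lambda_j$ agree within a population up to $o(1)$. Together with (F1), this shows that the hazard accumulated by any neuron of population $a$, up to time $t$ of either trial, converges in probability to $r_aZ(t)$.

For $k\le l$, let $\varphi_k\ge0$ be a function of the trial and the time, which is a finite linear combination of indicators of intervals $[0,t]$. Write $\varphi_k(n)$ for its value at test $n$. By (A2), the partial products of

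$$\prod_n\prod_{k\le l}\frac{\exp\big(-\varphi_k(n)\,\mathbb 1\{j_k\text{ answers yes at }n\}\big)}{1-\pi_{j_k}(n)\big(1-e^{-\varphi_k(n)}\big)}$$

form a martingale with mean one. Stop it also when some $\Lambda_{j_k}$ exceeds $2r_{a_k}Z(T)+1$. This event has vanishing probability, and the stopped martingale is bounded.

By (D4) and the convergence of the hazards, the product of the denominators converges in probability to

$$\exp\Big(-\sum_{\text{trials}}\ \sum_{k\le l}r_{a_k}\int(1-e^{-\varphi_k})\,dZ\Big),$$

where the integrals are finite sums of increments of $Z$. The expectation of the product of the numerators therefore has the same limit. This is the Laplace transform of two independent copies of (6), one for each trial.

Let $\phi$ be a bounded function of finitely many counts, and let $\phi_1,\phi_2$ be its values on the two trials. Let $\bar\phi$ be its mean under (6). The trials are independent and identically distributed given the recurrent weights, so

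$$\mathbb E\Big[\big(\mathbb E[\phi_1\mid\text{weights}]-\bar\phi\big)^2\Big]=\mathbb E\big[(\phi_1-\bar\phi)(\phi_2-\bar\phi)\big]\to0 .$$

This proves (i). Our estimates are uniform in the chosen neurons. The cases $l=1,2$ and Chebyshev's inequality therefore give the convergence of the empirical laws in (ii).

For (iii), fix $t'<t_0$. The afferent conductance in $(t',t_0]$ diverges. By Lemma 3(a), some pulse in that interval is delivered while $|x|\le C\eta$. Applying Lemma 3(a) from that pulse onward gives

$$|x(t_0)|\le C(\eta+t_0-t').$$

Letting $N\to\infty$ and then $t'\uparrow t_0$ shows that $X^a(t_0)\to V_{\mathrm T}$ in probability.

At time $t_0$, at most $2L+2$ neurons have fired in the current or previous block. The stopped procedure is symmetric within each population, so $j$ is among them with vanishing probability. Otherwise, Lemma 1, (G3), and (A2), with a union bound over tests, give $|V_j(t_0)-X^a(t_0)|\le2\eta$ with probability tending to one. Only the leak acts during $(t_0,t]$, which proves (iii). ∎

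*Proof of Corollary 2.* Delete population $\mathrm e$ throughout. In Lemma 3, only the function $\psi=-x_{\mathrm i}$ is needed, and the rest of the proof is unchanged. With probability tending to one, all initial voltages are below threshold. For constant afferent weights and $d\le N^{-5}$, an afferent pulse raises each voltage by less than $\delta$, and inhibitory pulses raise none. Two suprathreshold neurons would thus produce a tie at level $V_{\mathrm T}$. Lemma 7 excludes this. ∎

*Proof of Corollary 3.* Apply Theorem 1 conditionally on $Z$ and use dominated convergence. In a window of length $t$, a limiting count in population $a$ has variance $(r_a\mu_1+r_a^2\mu_2)t$. The counts of distinct neurons in populations $a$ and $b$ have covariance $r_ar_b\mu_2t$. This gives (7). ∎

*Proof of Corollary 4.* For a compound Poisson drive, apply Theorem 1(iii) conditionally on $Z$, with $t_0$ the last jump time before $t$. As $t\to\infty$, such a jump exists with probability tending to one, and $t-t_0$ converges in law to an exponential variable of rate $\nu$. Hence $e^{-(t-t_0)/\tau}$ converges in law to $\mathrm{Beta}(\nu\tau,1)$.

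A subordinator with positive drift or infinite Lévy measure is almost surely strictly increasing, so Theorem 1(iii) applies with $t_0=t$. In both cases the moments converge because voltages are bounded. ∎
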